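# A trust region accelerates the memory gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $m$-step memory gradient method searches the span of the last $m$ gradients, and Shi and Shen confined this search to a trust region. We show that the trust region makes the method polynomially faster in the worst case.

Let $f$ be strongly convex, with an $L$-Lipschitz gradient and condition number $\kappa\ge2$. Let each step minimize $f$ over this span within the radius $\sigma\sqrt{(f(x_k)-f^*)/L}$. In the worst case over functions and initial windows, the asymptotic number of iterations per digit has exact order
$$\kappa/m+\sqrt\kappa/\sigma+\min\{\sigma\sqrt\kappa,\ \kappa^{2/3}\}.$$
Without a trust region, no window length gives the optimal order $\sqrt\kappa$. With $\sigma=1$ and $m\ge\sqrt\kappa$ it is attained, without momentum or restart. A radius rule that knows none of $L$, $\kappa$, $f^*$ also attains it asymptotically, even with inexact subproblems.

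For nonconvex $f$ that is bounded below and has Lipschitz gradient and Hessian, we analyze the Shi–Shen algorithm with exactly solved Hessian models. With a window of order $\varepsilon^{-1/4}$ and radii of order $\varepsilon^{3/4}$, it finds an $\varepsilon$-stationary iterate or average of iterates using $O(\varepsilon^{-7/4})$ function values, gradients and Hessian–vector products. With a bounded window, or an initial radius of order one, its worst case over functions and initial windows is $\Omega(\varepsilon^{-2})$.

**Keywords:** unconstrained optimization, memory gradient method, trust region, convergence rate

**AMS subject classification:** 90C30, 90C25, 65K05

## 1. Introduction

Consider the problem
$$\min f(x),\quad x\in R^n,\tag{1}$$
where $f$ is continuously differentiable with gradient $g$. We write $f_k=f(x_k)$, $g_k=g(x_k)$, $f^*=\inf f$ and $E_k=f_k-f^*$.

Memory gradient methods, which go back to [4, 15], reuse information from several iterations in each step. The version of Shi and Shen [20] is
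$$x_{k+1}=x_k+p_k,\qquad p_k\in S_k=\operatorname{span}\{g_{k-m+1},\dots,g_k\},\qquad \|p_k\|\le\Delta_k.\tag{2}$$
Their motivation was that memory and a trust region should work better together than separately. They proved global convergence. However, their analysis of (2) uses only the decrease available along $-g_k$, so it cannot show a benefit from either ingredient.

Suppose that $f$ is smooth and strongly convex with condition number $\kappa$. Steepest descent with exact line search needs order $\kappa$ iterations per digit [7], and the best predetermined step sizes need about $\kappa^{0.786}$ [12]. The usual convex analysis of trust region methods gives bounds of steepest descent type [11]. In high dimension, no method that stays in the span of its gradients can beat the order $\sqrt\kappa$, which Nesterov's method attains [18].

Subspace minimization is known to accelerate when the subspace contains all past gradients [9], or a weighted sum of them together with the displacement from an anchor point [16, 17]. Restarting these methods gives the order $\sqrt\kappa$. Kuruzov, Dorofeev and Gasnikov [13] study which weighted sums allow acceleration when the strong convexity parameter is unknown. The window in (2) has no anchor and is never restarted, so the standard acceleration argument does not apply to it.

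For nonconvex functions with Lipschitz Hessian, momentum methods find a point with $\|g\|\le\varepsilon$ in $O(\varepsilon^{-7/4})$ evaluations [14], improving [2] by a logarithmic factor. The trust region Newton–CG method of [5] has this bound up to logarithmic factors, and also gives second-order guarantees. Newton's method itself can need nearly $\varepsilon^{-2}$ iterations [3].

This paper shows that the combination in (2) is polynomially better than each of its ingredients.

1. For smooth strongly convex $f$, radii proportional to $\sqrt{E_k/L}$ give $O(\kappa/m+\sqrt\kappa)$ iterations per digit, provided each step achieves the fraction $m/(m+1)$ of the best decrease in (2). For smooth convex $f$ with a bounded level set, they give the error $O(1/(mk)+1/k^2)$ (Theorem 3.1).
2. In the strongly convex case, a parameter-free radius rule has the same asymptotic rate (Theorem 4.1).
3. For exact steps with these proportional radii, we find the worst-case order of the linear rate for every $m$ and every constant of proportionality. For long windows, both larger and smaller constants lose the optimal order (Theorem 5.1).
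4. For nonconvex $f$ with Lipschitz gradient and Hessian, the algorithm model of [20] has complexity $O(\varepsilon^{-7/4})$ for suitable parameters and exactly solved Hessian models (Theorem 6.1). A long window and a small radius are both needed (Theorem 6.2).

The orders $\sqrt\kappa$ and $\varepsilon^{-7/4}$ are known for other algorithms. What is new is that limiting the step length produces them in a method that otherwise fails to achieve them.

We borrow several ideas. Summing the convexity inequality over orthogonal gradients is due to Nemirovski [17]; we show that a trust region can replace his anchor. Averaging gradients over a short path is used in [6, 14], reuse of Hessians in [8], and radii tending to zero in [10].

Section 2 contains preliminaries, and section 3 gives the convex upper bounds. Section 4 presents the parameter-free version, and section 5 the exact rate. Section 6 treats nonconvex functions.

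## 2. Preliminary

We use the following assumptions.

(A1). The function $f$ is bounded below and $g$ is $L$-Lipschitz on $R^n$.

(A2). The function $f$ is convex, and every $x$ with $f(x)\le f_0$ is within distance $R$ of a minimizer.

(A3). The function $f$ is $\mu$-strongly convex. We put $\kappa=L/\mu$.

(A4). The function $f$ has an $M$-Lipschitz Hessian.

Under (A1) and (A3),
$$\tfrac\mu2\|x_k-x^*\|^2\le E_k,\qquad 2\mu E_k\le\|g_k\|^2\le2LE_k.\tag{3}$$
The letters $c,C$ denote positive absolute constants, and $\delta_k=f_k-f_{k+1}$. All methods stop if $g_k=0$.

### 2.1. *Memory gradient method*

As in [20, section 3], the method may start from $m$ given points $x_{1-m},\dots,x_0$, called the *initial window*. Taking them all equal is the same as starting from one point. All our upper bounds hold for every initial window.

An *exact step* is a solution of
$$\min f(x_k+p),\quad s.t.\ p\in S_k,\ \|p\|\le\Delta_k.\tag{4}$$
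Let $P_k$ be the orthogonal projector onto $S_k$. If the trust region is inactive in (4), then $P_kg_{k+1}=0$. The next lemma measures the effect of losing this orthogonality.

**Lemma 2.1.** If $0\le j\le l\le j+m$, then
$$\Big\|\sum_{i=j}^lg_i\Big\|\le\Big(\sum_{i=j}^l\|g_i\|^2\Big)^{1/2}+\sum_{i=j}^{l-1}\|P_ig_{i+1}\|.$$

*Proof.* The case $l=j$ is trivial. For $l<j+m$, the sum $G=g_j+\dots+g_l$ lies in $S_l$. Hence
$$\|G+g_{l+1}\|^2\le(\|G\|+\|P_lg_{l+1}\|)^2+\|g_{l+1}\|^2.$$
Induction and the inequality $\sqrt{(a+b)^2+z^2}\le\sqrt{a^2+z^2}+b$, valid for $b\ge0$, finish the proof. □

### 2.2. *Trust region method*

Given a symmetric matrix $B_k$, the model subproblem is
$$\min\ g_k^Tp+\tfrac12p^TB_kp,\quad s.t.\ p\in S_k,\ \|p\|\le\Delta_k.\tag{5}$$
Let $p_k$ solve (5), and let $-\pi_k$ be the optimal value. By [19, chapter 4], there is $\lambda_k\ge0$, equal to zero unless $\|p_k\|=\Delta_k$, such that
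$$P_k(g_k+B_kp_k)=-\lambda_kp_k\tag{6}$$
and $B_k+\lambda_kI$ is positive semidefinite on $S_k$. These facts and the Cauchy estimate give
$$\pi_k\ge\tfrac12\lambda_k\|p_k\|^2,\qquad \pi_k\ge\tfrac12\|g_k\|\min\{\Delta_k,\|g_k\|/\|B_k\|\}.\tag{7}$$

The following is the algorithm model of [20], with (5) solved exactly.

**Algorithm 2.1.** Choose $0<\Delta_0<\overline\Delta$ and $\eta\in[0,\frac14)$. At iteration $k$, solve (5) and compute $\rho_k=(f_k-f(x_k+p_k))/\pi_k$.

- If $\rho_k<\frac14$, put $\Delta_{k+1}=\frac14\|p_k\|$. If $\rho_k>\frac34$ and $\|p_k\|=\Delta_k$, put $\Delta_{k+1}=\min\{2\Delta_k,\overline\Delta\}$. Otherwise keep the radius.
- Move to $x_k+p_k$ if $\rho_k>\eta$, and stay at $x_k$ otherwise.

## 3. Memory gradient method with trust region

We first isolate the properties of a step that lead to acceleration.

**Definition 3.1.** Let $0\le\theta\le\frac12$. A step with $\|p_k\|\le\Delta_k$ is *$\theta$-admissible* if
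$$\delta_k\ge\tfrac14\|g_k\|\min\{\Delta_k,\|g_k\|/L\}\tag{8}$$
and
$$\|P_kg_{k+1}\|\le2\delta_k/\Delta_k+2\sqrt{\theta L\delta_k}.\tag{9}$$
We put $\bar m=\min\{m,\lfloor1/\theta\rfloor\}$, so that $\bar m=m$ when $\theta\le1/m$.

Condition (8) is the usual Cauchy decrease. It implies
$$\|g_k\|\le2\sqrt{L\delta_k}+4\delta_k/\Delta_k.\tag{10}$$
Condition (9) is the one that uses the memory.

**Lemma 3.1.** Let $f$ be convex and satisfy (A1). The step $p_k$ is $\theta$-admissible in each of the following cases.

(a) It is feasible for (4) and achieves at least the fraction $1-\theta$ of the optimal decrease.

(b) It solves (5), $f$ is twice continuously differentiable, and $0\preceq B_k-\nabla^2f(x)\preceq\theta LI$ whenever $\|x-x_k\|\le\Delta_k$.

*Proof.* (a) Let $p^+$ solve (4), with decrease $\delta^+\le2\delta_k$ and gradient $g^+=g(x_k+p^+)$. Comparison with a step along $-g_k$ gives $\delta^+\ge\frac12\|g_k\|\min\{\Delta_k,\|g_k\|/L\}$. This proves (8).

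By optimality, $P_kg^+=-\lambda p^+$, where $\lambda\ge0$ vanishes unless $\|p^+\|=\Delta_k$. Convexity gives $\delta^+\ge-(g^+)^Tp^+=\lambda\|p^+\|^2$. Thus $\|P_kg^+\|\le\delta^+/\Delta_k\le2\delta_k/\Delta_k$.

Optimality also gives $(g^+)^T(p_k-p^+)\ge0$. We apply the inequality
$$f(y)\ge f(x)+g(x)^T(y-x)+\tfrac1{2L}\|g(y)-g(x)\|^2$$
of [18, Theorem 2.1.5] with $x=x_k+p^+$ and $y=x_{k+1}$. It yields
$$\|g_{k+1}-g^+\|^2\le2L(\delta^+-\delta_k)\le4\theta L\delta_k,$$
and (9) follows.

(b) Here $\delta_k\ge\pi_k$ and $\|B_k\|\le2L$, so (7) gives (8). Put
$$F=B_k-\int_0^1\nabla^2f(x_k+tp_k)\,dt.$$
Then $0\preceq F\preceq\theta LI$, and (6) gives $P_kg_{k+1}=-\lambda_kp_k-P_kFp_k$. By convexity,
$$\delta_k\ge-g_{k+1}^Tp_k=\lambda_k\|p_k\|^2+p_k^TFp_k.$$
Hence $\lambda_k\|p_k\|\le\delta_k/\Delta_k$ and $\|Fp_k\|^2\le\theta L\delta_k$, which proves (9). □

The next lemma is the main estimate. It needs radii large enough to preserve orthogonality, and a path short enough for its first point to serve as an anchor.

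**Lemma 3.2.** Let $f$ be convex, satisfy (A1) and have a minimizer $x^*$. Put $u=\sqrt{E_k/L}$, and let $K\ge1$, $a>0$ and $1\le q\le\min\{\bar m,\lceil\sqrt K\rceil\}$. Suppose that the steps $k,\dots,k+q-1$ are $\theta$-admissible with radii at least $au$, and that
$$\|x_k-x^*\|\le\sqrt{2K}\,u,\qquad\sum_{j=k}^{k+q-2}\|p_j\|\le\sqrt K\,u.\tag{11}$$
Then
$$E_{k+q}\le\Big(1-\frac qT\Big)E_k,\qquad T=\frac{1600K}q+\frac{60\sqrt K}a.\tag{12}$$

*Proof.* Put $D=f_k-f_{k+q}$, $d=D/E_k$ and $l=k+q-1$. Since $q/T\le1/400$, we may assume $d\le\frac12$.

By (10), (9) and $q\theta\le1$,
$$\Big(\sum_{i=k}^l\|g_i\|^2\Big)^{1/2}\le2\sqrt{LD}+\frac{4D}{au},\qquad
\sum_{i=k}^{l}\|P_ig_{i+1}\|\le2\sqrt{LD}+\frac{2D}{au}.$$
Lemma 2.1 therefore gives, for $k\le j\le l$,
$$\Big\|\sum_{i=j}^lg_i\Big\|\le W:=\Big(4\sqrt d+\frac{6d}a\Big)\sqrt{LE_k}.$$
By convexity and (11),
$$\begin{aligned}
\frac{qE_k}2&\le\sum_{i=k}^lg_i^T(x_i-x^*)\\
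&=\Big(\sum_{i=k}^lg_i\Big)^T(x_k-x^*)+\sum_{j=k}^{l-1}\Big(\sum_{i=j+1}^lg_i\Big)^Tp_j\\
&\le(\sqrt2+1)\sqrt K\,uW.
\end{aligned}$$
Thus $4\sqrt d+6d/a\ge q/(5\sqrt K)$. It follows that $d\ge q^2/(1600K)$ or $d\ge aq/(60\sqrt K)$. Either inequality gives (12). □

**Theorem 3.1.** Assume (A1). Suppose that all steps are $\theta$-admissible and that
$$\sigma_1\sqrt{E_k/L}\le\Delta_k\le\sigma_2\sqrt{E_k/L},\qquad 0<\sigma_1\le\sigma_2.$$
Put $s=\sigma_2+1/\sigma_1$.

(i) Under (A3), $E_k\le e^{1-k/T}E_0$ for all $k$, with $T=C(\kappa/\bar m+s\sqrt\kappa)$.

(ii) Under (A2), $E_k\le\varepsilon$ whenever
$$k\ge C\left(\frac{LR^2}{\bar m\varepsilon}+s\sqrt{\frac{LR^2}\varepsilon}\right).$$

*Proof.* Suppose that the first inequality in (11) holds at $x_k$, and take $q=\min\{\bar m,\lceil\sqrt K/s\rceil\}$. Since $s\ge2$, we have $q\le\lceil\sqrt K\rceil$. The second inequality in (11) holds because $(q-1)\sigma_2\le\sqrt K$.

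If $E_{k+q}\ge E_k/2$, Lemma 3.2 applies with $a=\sigma_1/\sqrt2$. Otherwise its conclusion is immediate. In both cases,
$$E_{k+q}\le e^{-q/T}E_k,\qquad q\le T\le C(K/\bar m+s\sqrt K).\tag{13}$$

Under (A3), inequality (3) allows $K=\kappa$ at every iteration. Iterating (13) and using the monotonicity of $E_k$ proves (i).

Under (A2), we have $E_0\le LR^2/2$. Let $\varepsilon'<E_0$. As long as $E_k>\varepsilon'$, we can take $K=LR^2/(2\varepsilon')$ and let $x^*$ be a nearest minimizer. By (13), at most $2T$ iterations reduce the gap from $2\varepsilon'$ to $\varepsilon'$. Summing over $\varepsilon'=\varepsilon,2\varepsilon,4\varepsilon,\dots$ proves (ii). □

## 4. A parameter-free version of the method

The radii in Theorem 3.1 involve $L$ and $f^*$. For strongly convex functions, it is enough to shrink the radius geometrically and to slow the shrinking whenever the gradient falls behind.

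**Algorithm (B).**

Step 0. Choose $m\ge1$, $x_0$ and any $y\ne x_0$. Compute the Barzilai–Borwein quotient [1]
$$\ell=\frac{(g(y)-g_0)^T(y-x_0)}{\|y-x_0\|^2}.$$
Set $t=2$, $\Delta_0=t\|g_0\|/\ell$ and $k=0$.

Step 1. Find a feasible $p_k$ for (4) that achieves at least the fraction $m/(m+1)$ of the optimal decrease. Put $x_{k+1}=x_k+p_k$ and $\Delta_{k+1}=e^{-1/t}\Delta_k$.

Step 2. If $\|g_{k+1}\|>t^2\ell\Delta_{k+1}$, double $t$ and then reset $\Delta_{k+1}=t\|g_{k+1}\|/\ell$.

Step 3. Increase $k$ by one and return to Step 1.

Step 2 does not clear the window.

**Theorem 4.1.** Assume (A1) and (A3), and let $0<\varepsilon<1$. Algorithm (B) satisfies $E_k\le\varepsilon E_0$ whenever
$$k\ge C\Big(\frac\kappa m+\sqrt\kappa\Big)\log\frac{2\kappa}\varepsilon.$$

*Proof.* We have $\mu\le\ell\le L$. By Lemma 3.1, the steps are admissible with $\bar m=m$. Put
$$q=\min\{m,\lceil\sqrt\kappa/4\rceil\},\qquad T=1600\kappa/q+60\sqrt\kappa,\qquad r_k=\Delta_k\sqrt{L/E_k}.$$
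A *stage* is a maximal run of iterations with the same $t$. We first show that a stage with $t\ge2T$ never ends.

At its first iterate, (3) gives $r_k^2\ge2t^2/\kappa\ge4$. Now suppose that $r_k\ge2$ at some iterate of this stage. Since the gap does not increase, Step 1 produces $r_i\ge r_ke^{-q/t}\ge1$ for $k<i\le k+q$, as long as no reset has occurred. For these indices,
$$\|g_i\|\le\sqrt{2LE_i}\le\sqrt2L\Delta_i\le t^2\ell\Delta_i,$$
so no reset occurs.

If $r_k\ge4$, then $r_{k+q}\ge2$. If $2\le r_k<4$, Lemma 3.2 applies with $K=\kappa$ and $a=1$, and gives
$$r_{k+q}\ge r_k\,e^{-q/t+q/(2T)}\ge2.$$
The claim follows by induction. In particular, $t\le4T$ throughout.

After $j$ iterations within any stage, the test in Step 2 ensures that the gradient norm is at most $t^3e^{-j/t}$ times its value at the start of the stage. By (3) and monotonicity, the gap is then at most $\kappa t^6e^{-2j/t}E_0$. Hence a stage contains at most
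$$1+\tfrac t2\log(\kappa t^6/\varepsilon)$$
iterates with gap above $\varepsilon E_0$. Sum over $t=2,4,\dots\le4T$ and use $T\le C(\kappa/m+\sqrt\kappa)\le2C\kappa$. □

## 5. Linear convergence rate

Consider exact steps with $\Delta_k=\sigma\sqrt{E_k/L}$, where $\sigma=\infty$ means that there is no trust region. Let $\varrho(m,\sigma,\kappa)$ be the supremum of $\limsup_kE_k^{1/k}$ over all dimensions, all functions satisfying (A1) and (A3), and all initial windows.

**Theorem 5.1.** For $m\ge1$, $0<\sigma\le\infty$ and $\kappa\ge2$,
$$\frac c{T_*}\le1-\varrho(m,\sigma,\kappa)\le\frac C{T_*},\qquad 
T_*=\frac\kappa m+\frac{\sqrt\kappa}\sigma+\min\{\sigma\sqrt\kappa,\kappa^{2/3}\}.$$
The second inequality is already forced by quadratic functions in dimension at most $m+1$.

*Proof.* **The guaranteed rate.** For finite $\sigma$, Theorem 3.1 gives the time constant $C(\kappa/m+\sqrt\kappa/\sigma+\sigma\sqrt\kappa)$. It remains to obtain $C(\kappa/m+\sqrt\kappa/\sigma+\kappa^{2/3})$ for every $\sigma$.

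Take $q=\min\{m,\lceil\kappa^{1/3}\rceil\}$ and $d=1-E_{k+q}/E_k$. If $d>1/(2q)$, then $d\ge q^2/(16\kappa)$, because $q^3\le8\kappa$. So (12) holds with $K=\kappa$.

Suppose that $d\le1/(2q)$. An exact step has $g_{j+1}^Tp_j\le0$, and hence $\delta_j\ge\mu\|p_j\|^2/2$. Therefore
$$\sum_{j=k}^{k+q-1}\|p_j\|\le\sqrt{2qdE_k/\mu}\le\sqrt{\kappa E_k/L}.$$
Lemma 3.2 gives (12) with $K=\kappa$ and $a=\sigma/\sqrt2$. This proves $1-\varrho\ge c/T_*$.

**Small radii.** From now on, scale $f$ so that $L=1$. For $f(x)=x^2/(2\kappa)$ we have $|x_{k+1}|\ge(1-\sigma/\sqrt{2\kappa})|x_k|$. Thus $1-\varrho\le\sqrt2\,\sigma/\sqrt\kappa$. Put
$$\tau=\max\big\{\kappa/m,\ \min\{\sigma\sqrt\kappa,\kappa^{2/3}\}\big\}\le\kappa.$$
If $\tau\le50\sqrt\kappa/\sigma$, the proof is complete. We therefore assume
$$\tau>50\sqrt\kappa/\sigma.\tag{14}$$

**A rotating trajectory.** Let $n=m+1$, and index the coordinate vectors $e_k$ of $R^n$ modulo $n$. Put
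$$\phi=\tfrac14\min\{\sigma/\sqrt\kappa,\kappa^{-1/3}\},\qquad r=\lfloor n\phi/(2\pi)\rfloor,\qquad\phi_j=2\pi j/n\quad(-n/2<j\le n/2).$$
Let $A^{-1}$ be the real symmetric circulant matrix whose eigenvalue at frequency $\phi_j$ is $w_j=\kappa$ for $|j|\le r$, and $w_j=1$ otherwise. Define
$$f(x)=\tfrac12x^TAx,\qquad \beta=\frac{\sum_jw_j\cos\phi_j}{\sum_jw_j},\qquad x_k=\beta^kA^{-1}e_k\quad(k\ge1-m).$$
Since $\sum_j\cos\phi_j=0$ and $\phi_r\le\frac14$, we have $0<\beta<1$.

The gradients are $g_k=\beta^ke_k$. Hence $S_k=e_{k+1}^\perp$ and $g_{k+1}\perp S_k$. The definition of $\beta$ gives
$$e_{k+1}^T(x_{k+1}-x_k)=\frac{\beta^k}n\sum_jw_j(\beta-\cos\phi_j)=0.$$
So $x_{k+1}$ is the unique minimizer of $f$ on $x_k+S_k$, and $E_k=\beta^{2k}E_0$. It remains to estimate $\beta$ and to check that the steps lie in the trust region.

Put $v=n/(\kappa(2r+1))$. From $2r+1\ge\max\{1,n\phi/(2\pi)\}$ and $n\le2m$, we obtain $v\le8\pi/\tau$.

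We also have $\phi_r^2\le1/\tau$. This is clear if $r=0$. If $r\ge1$, then $\kappa/m\le\kappa\phi/\pi$, so $\tau=4\kappa\phi\le\kappa^{2/3}$, while $\phi_r^2\le\kappa^{-2/3}$.

Using $\sum_j(1-\cos\phi_j)=n$ and $\sum_jw_j\ge\kappa(2r+1)$, we get
$$1-\beta\le v+\phi_r^2/2\le27/\tau.\tag{15}$$
Parseval's identity, (15), $\tau\le\kappa$ and (14) now give
$$\begin{aligned}
\frac{\|x_{k+1}-x_k\|^2}{E_k}&=\frac{2\sum_jw_j^2\,|\beta e^{i\phi_j}-1|^2}{\sum_jw_j}\\
&\le2\kappa\big((1-\beta)^2+\phi_r^2\big)+8v\\
&\le\frac{1660\,\kappa}{\tau^2}+\frac{\sigma^2}8\le\sigma^2.
\end{aligned}$$
Thus the method follows this trajectory, and $1-\varrho\le54/\tau$. By (14), $T_*\le3\tau$, which completes the proof. □

The trajectory with $\sigma=\infty$ also applies to Algorithm 2.1 with $B_k=A$. If $\Delta_0\ge\|x_1-x_0\|$, every ratio equals one and the radius never decreases. The classical radius update therefore cannot guarantee an asymptotic order better than $\kappa^{2/3}$, whatever the window length.

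The gap between $\kappa^{2/3}$ and $\sqrt\kappa$ does not depend on a specially chosen initial window.

**Corollary 5.1.** Let $m\ge1$ and $\kappa\ge12$. There is a function satisfying (A1) and (A3) on which the exact method without a trust region, started from a single point, has
$$\lim_kE_k^{1/k}\ge1-\frac C{\kappa/m+\kappa^{2/3}}.$$

*Proof.* Build $A$ and the trajectory $\{x_k\}$ as above, with $\sigma=\infty$ and with spectrum in $[2\mu,L/3]$. Put $V=(\frac{2L}3I-A)^{1/2}$, and scale the trajectory so that $\|Vx_k\|<1$ for $k\ge m$. The function
$$h(x)=\tfrac12x^TAx+\tfrac12\max\{\|Vx\|-1,0\}^2$$
is $2\mu$-strongly convex and has a $\frac{2L}3$-Lipschitz gradient. Moreover, $\nabla h(x)-\frac{2L}3x$ is bounded.

For large $t$, set $z_j=x_m+\sum_{i=j}^{m-1}t^{m-i}e_i$ for $0\le j\le m$. For $j<m$,
$$\nabla h(z_j)=\tfrac{2L}3t^{m-j}e_j+v_j,\qquad\|v_j\|=O(t^{m-j-1}).$$
Let $\chi$ be smooth, equal to one near the origin, and supported in the ball of radius $\frac12$. Define
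$$f(x)=h(x)-\sum_{j<m}v_j^T(x-z_j)\,\chi\big((x-z_j)/t^{m-j}\big).$$
The correction has Hessian $O(1/t)$, so $f$ satisfies (A1) and (A3) for large $t$. Its $j$th term vanishes near the other points $z_i$, near the origin, and near all $x_k$ with $k\ge m$.

Hence $g(z_j)$ is a nonzero multiple of $e_j$ for $j\le m$, while $z_{j+1}-z_j$ is a multiple of $e_j$. Started at $z_0$, the method visits $z_1,\dots,z_m=x_m$ and then follows the rotating trajectory. Inequality (15), with $\kappa/6$ in place of $\kappa$, gives the result. □

## 6. Nonconvex functions

We now return to Algorithm 2.1, with its ratio test and radius update unchanged. Divide the iterations into blocks of length $m$, and let
$$\bar x_b=\frac1m\sum_{k=bm}^{bm+m-1}x_k.$$
These averages are used only in the stopping test.

**Theorem 6.1.** Assume (A1) and (A4), and let $\varepsilon>0$ satisfy $16Mm^4\varepsilon\le L^2$. Run Algorithm 2.1 with
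$$\overline\Delta=2m\varepsilon/L,\qquad\Delta_0\ge\overline\Delta/2,\qquad B_k=\nabla^2f(x_{j(k)}),$$
where $\max\{0,k-m+1\}\le j(k)\le k$. Then some iterate or block average has gradient norm at most $\varepsilon$ within
$$\frac{36LE_0}{m\varepsilon^2}+m$$
iterations.

*Proof.* Suppose that the iterates so far have gradient norm above $\varepsilon$. The segment from $x_k$ to $x_k+p_k$ lies within distance $m\overline\Delta$ of $x_{j(k)}$. On this segment the Hessian differs from $B_k$ by at most $Mm\overline\Delta$. Hence
$$|f_k-f(x_k+p_k)-\pi_k|\le\tfrac12Mm\overline\Delta^3\le\frac{\varepsilon^2}{4L},\tag{16}$$
$$\|g(x_k+p_k)-g_k-B_kp_k\|\le Mm\overline\Delta^2\le\frac\varepsilon{4m}.\tag{17}$$

If $\Delta_k\ge m\varepsilon/L$, then (7) gives $\pi_k\ge\varepsilon^2/(2L)$, and (16) gives $\rho_k\ge\frac12$. By induction, every step is accepted and the radius never decreases. In particular, $\delta_k\ge\pi_k/2$, so (8) and (10) hold. By (6), (7) and (17),
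$$\|P_kg_{k+1}\|\le\frac{4\delta_k}{\Delta_k}+\frac\varepsilon{4m}.\tag{18}$$

Consider a block with $\|g(\bar x_b)\|>\varepsilon$. Let $D$ be its total decrease and $G$ the sum of its $m$ gradients. In the Taylor expansions of these gradients about $\bar x_b$, the linear terms sum to zero. Therefore
$$\|G/m-g(\bar x_b)\|\le\tfrac M2(m\overline\Delta)^2\le\varepsilon/8.$$
Lemma 2.1, (10) and (18) give
$$\tfrac78m\varepsilon\le\|G\|\le2\sqrt{LD}+\frac{8LD}{m\varepsilon}+\frac\varepsilon4.$$
The number $z=\sqrt{LD}/(m\varepsilon)$ thus satisfies $2z+8z^2\ge\frac58$, and so $z\ge\frac16$. Each such block decreases $f$ by at least $m^2\varepsilon^2/(36L)$. There are at most $36LE_0/(m^2\varepsilon^2)$ of them, which proves the theorem. □

**Corollary 6.1.** Assume (A1) and (A4) with $M>0$, and let $0<\varepsilon\le L^2/(16M)$. In Theorem 6.1, choose
$$m=\Big\lfloor\tfrac12\big(L^2/(M\varepsilon)\big)^{1/4}\Big\rfloor,\qquad j(k)=m\lfloor k/m\rfloor.$$
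Then a point with $\|g\|\le\varepsilon$ is found with
$$O\big(E_0L^{1/2}M^{1/4}\varepsilon^{-7/4}+m\big)$$
function values, gradients and Hessian–vector products.

*Proof.* Within a block, the matrix $B_k$ is fixed and the windows contain at most $2m-1$ different gradients. So all the subproblems (5) of the block can be formed with at most $2m-1$ Hessian–vector products. The block also uses $m$ new function values and $m+1$ new gradients. Now apply Theorem 6.1. □

Finally, we show that both ingredients are needed. The second example adapts an idea from [3], where one coordinate moves the iterates far apart at almost no cost in $f$.

**Theorem 6.2.** Let $0<\varepsilon\le\frac14$, and consider Algorithm 2.1 with $B_k=\nabla^2f(x_k)$. Define $N$ in either of the following cases:

(i) $\Delta_0\ge\overline\Delta/2$, $m\le\varepsilon^{-2}$, and $N=1/(12m\varepsilon^2)$;

(ii) $\Delta_0\ge2$, $m$ is arbitrary, and $N=1/(12\varepsilon^2)$.

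There are an initial window and a function satisfying (A1) and (A4), with $L,M,E_0\le C$, such that every iterate $x_k$ with $0\le k\le N$, and every block average of these iterates, has gradient norm at least $2\varepsilon$.

*Proof.* (i) Let $\psi(t)=2\varepsilon t$ for $t\ge-1/\varepsilon$. Continue $\psi$ smoothly to a constant over the next unit interval to the left, with its first three derivatives bounded by $C$.

If $\Delta_0<6m\varepsilon$, take $f=\psi$ and $x_0=0$. Every step is shorter than $12m\varepsilon$, which proves the claim in this case.

Otherwise, let $n=m+1$, $u=n^{-1/2}(1,\dots,1)^T$ and $Q=I-uu^T$. With the indices of $e_k$ taken modulo $n$, define
$$f(x)=\tfrac12\|Qx\|^2+\psi(u^Tx),\qquad x_k=2\varepsilon\sqrt n\,Qe_k-2\varepsilon nk\,u.$$
For $k\le N$, these points lie in the half-space $u^Tx\ge-1/\varepsilon$. There $f$ is quadratic and $u^Tg=2\varepsilon$.

We have $g_k=2\varepsilon\sqrt n\,e_k$. The step $x_{k+1}-x_k$ belongs to $S_k=e_{k+1}^\perp$ and has length at most $6m\varepsilon$. Since $g_{k+1}\perp S_k$ and $Q$ is positive definite on $S_k$, this step is the unique solution of (5). Its ratio is one, so the algorithm follows these points. Finally, $f_0=2m\varepsilon^2\le2$.

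(ii) For $m=1$, use the last example. For $m\ge2$, take
$$f(t,y)=h(y-\varepsilon a(t))+\varepsilon^2b(t),\qquad a(t)=-2t+\frac{\sin2\pi t}\pi.$$
Here $h\ge0$ and $b$ are smooth, with their first three derivatives bounded by $C$, and $h(z)=z^2/2$ for $|z|\le1$. At the integers $k\le\varepsilon^{-2}$, we prescribe
$$b(k)=-3k,\qquad b''(k)=-b'(k)=\begin{cases}1,&k\text{ even},\\2,&k\text{ odd}.\end{cases}$$
We make $b$ constant for $t\ge\varepsilon^{-2}+1$. With $x_k=(k,\,2\varepsilon-2\varepsilon k)$, we then have $L,M,E_0\le C$.

At $x_k$ the gradient is $(\varepsilon^2b'(k),2\varepsilon)$ and the Hessian is $\operatorname{diag}(\varepsilon^2b''(k),1)$. Consecutive gradients span $R^2$. The solution of (5) is therefore the Newton step $(1,-2\varepsilon)=x_{k+1}-x_k$, whose length is below $2$.

The actual decrease is $3\varepsilon^2$, and the predicted decrease is at most $3\varepsilon^2$. So every step is accepted and the radius does not decrease. At any average of consecutive iterates, $2t$ is an integer and $y-\varepsilon a(t)=2\varepsilon$. Hence $\partial f/\partial y=2\varepsilon$ there. □

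## 7. Conclusion

In the memory gradient method, the window keeps consecutive gradients nearly orthogonal, so their average is small. The trust region keeps the points where they were computed close together, so this average carries information about the current iterate. Together they give the optimal order $\sqrt\kappa$ for smooth strongly convex functions, and the order $\varepsilon^{-7/4}$ for nonconvex functions with Lipschitz gradient and Hessian.

The convex bounds count iterations, each of which solves a subproblem in at most $m$ variables. Only Corollary 6.1 counts all evaluations. The lower bounds concern the step and radius rules stated in sections 5 and 6. They do not determine the best rate of (2) when the steps may be chosen by an arbitrary adaptive rule.

## References

[1] J. Barzilai and J.M. Borwein, Two-point step size gradient methods, IMA J. Numer. Anal. 8 (1988) 141–148.

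[2] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions, in: *Proc. ICML* (2017).

[3] C. Cartis, N.I.M. Gould and Ph.L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, SIAM J. Optim. 20 (2010) 2833–2852.

[4] E.E. Cragg and A.V. Levy, Study on a supermemory gradient method for the minimization of functions, J. Optim. Theory Appl. 4 (1969) 191–205.

[5] F.E. Curtis, D.P. Robinson, C.W. Royer and S.J. Wright, Trust-region Newton-CG with strong second-order complexity guarantees for nonconvex optimization, SIAM J. Optim. 31 (2021) 518–544.

[6] A. Cutkosky, H. Mehta and F. Orabona, Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion, in: *Proc. ICML* (2023).

[7] E. de Klerk, F. Glineur and A.B. Taylor, On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions, Optim. Lett. 11 (2017) 1185–1199.

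[8] N. Doikov, E.M. Chayti and M. Jaggi, Second-order optimization with lazy Hessians, in: *Proc. ICML* (2023).

[9] Y. Drori and A.B. Taylor, Efficient first-order methods for convex minimization: a constructive approach, Math. Program. 184 (2020) 183–220.

[10] J. Fan and Y. Yuan, A new trust region algorithm with trust region radius converging to zero, in: *Proc. 5th Int. Conf. on Optimization: Techniques and Applications* (Hong Kong, 2001).

[11] G.N. Grapiglia, J. Yuan and Y. Yuan, On the worst-case complexity of nonlinear stepsize control algorithms for convex unconstrained optimization, Optim. Methods Softw. 31 (2016) 591–604.

[12] Y. Jeong and Y. Hong, Silver rate is sharp for gradient descent, arXiv:2611.30100 (2026).

[13] I. Kuruzov, I. Dorofeev and A. Gasnikov, Forgetting matters: when subspace optimization accelerates without the strong convexity parameter, arXiv:2611.00727 (2026).

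[14] H. Li and Z. Lin, Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity, J. Mach. Learn. Res. 24 (2023).

[15] A. Miele and J.W. Cantrell, Study on a memory gradient method for the minimization of functions, J. Optim. Theory Appl. 3 (1969) 459–470.

[16] G. Narkiss and M. Zibulevsky, Sequential subspace optimization method for large-scale unconstrained problems, Technical report, Technion (2005).

[17] A. Nemirovski, Orth-method for smooth convex optimization (in Russian), Izvestia AN SSSR, Ser. Tekhnicheskaya Kibernetika 2 (1982).

[18] Y. Nesterov, *Introductory Lectures on Convex Optimization* (Kluwer, Boston, 2004).

[19] J. Nocedal and S.J. Wright, *Numerical Optimization* (Springer, New York, 1999).

[20] Z.-J. Shi and J. Shen, On memory gradient method with trust region for unconstrained optimization, Numer. Algorithms 41 (2006) 173–196.
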